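# The Feedback Proximal Policy Gradient Method Can Diverge for Convex Problems with Control Dependent Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct stochastic control problems with linear dynamics and degenerate, control dependent diffusion on which the proximal policy gradient method over feedback controls diverges. For each $r\ge1$ we give a convex linear quadratic problem in dimension $2r^2+r+5$ and a perturbation of its optimal policy, arbitrarily small in $C^r$, from which the mean square control error eventually exceeds any prescribed sequence. One perturbation works for every convexity parameter $\mu\ge1$ and every constant step size below $1/(2\mu)$. A variant has no running cost and a strongly convex terminal cost. For $r\ge2$ and large $\mu$, the same divergence occurs from the zero policy, with Lipschitz iterates, after a $C^r$-small change of a quadratic cost. Hence the linear convergence theorem of Davey and Zheng (2025), whose proof treats an open-loop iteration, does not hold for the feedback method, even near the optimum.

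## 1 Introduction

Policy gradient methods solve a stochastic control problem by repeatedly correcting a feedback control. In the proximal policy gradient method (PPGM), the correction is the control derivative of the Hamiltonian, evaluated at the solution $(Y,Z)$ of the adjoint backward stochastic differential equation (BSDE). The same direction can be used to update an open-loop control process, which gives gradient descent in a Hilbert space. Implementations use the feedback form, since a function of time and state is easier to store than a functional of the Brownian path.

Reisinger et al. (2023) analyse the feedback form when the diffusion is uncontrolled and possibly degenerate. They show that Lipschitz initial policies lead to uniformly Lipschitz iterates and linear convergence if, for example, the running cost is convex enough. Davey and Zheng (2025) consider linear dynamics with control in the diffusion, where the update also involves $Z$. They prove that the open-loop iteration contracts when the running or terminal cost is convex enough. They then state this conclusion for the feedback method by identifying the two iterations.

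Other results for controlled diffusions concern different schemes. Kerimkulov et al. (2021) and Ji and Liu (2026) analyse updates of open-loop controls. Giegrich et al. (2024) treat linear quadratic (LQ) problems over Gaussian policies with linear mean. Zhou and Lu (2023) study a gradient flow under regularity assumptions. Yu et al. (2026) obtain rates for an entropy-regularised method under uniform ellipticity and smallness conditions.

The two iterations identified by Davey and Zheng are in fact different, because a new policy also changes the state at which it is evaluated. We ask whether their conclusion can nevertheless be recovered for the feedback method, perhaps with more convexity, a smaller step, a shorter horizon, or a better initial guess.

Our main contribution is to show that none of these suffices in general.

- On a convex LQ problem with arbitrary horizon, the optimal policy is unstable under $C^r$-small perturbations. The error can grow faster than any given sequence, simultaneously for all $\mu\ge1$ and all constant steps $\tau<1/(2\mu)$. For $r=1$ the state has dimension eight, and four iterations can already produce an arbitrarily large error.
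- For $r\ge2$ and large $\mu$, a $C^r$-small change of a quadratic cost causes the same divergence from the zero policy. Every iterate is then globally Lipschitz.
- The instability also occurs in the singular case, with zero running cost and terminal cost $\frac\mu2|x|^2$.

The examples are unconstrained and all BSDEs are solved exactly. As in Davey and Zheng (2025), the Brownian motion is scalar, so the noise is degenerate. The dimension grows with $r$.

The closest earlier observations known to us concern loss of regularity. Reisinger et al. (2023, Section 2.2) point out that an update based on the gradient of the policy's value function can lose a derivative, and that the adjoint update avoids this when the diffusion is uncontrolled. Huang et al. (2022, Section 4.5) explain why their regularity estimates for policy iteration do not close when the diffusion is controlled. These remarks identify obstacles to proofs. We show that the adjoint update itself diverges, in the mean square norm of the control process.

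Our construction exploits the mismatch between the state distributions of successive policies, which is familiar from Kakade and Langford (2002). Summing separated perturbations to pass from norm inflation to divergence is the classical condensation of singularities, used for example by Bourgain and Li (2015). Fitting a cost to the trajectory of an algorithm goes back to Nemirovski and Yudin (1983). The new ingredient is the amplification mechanism of Lemma A.2.

Section 2 describes the method and states the results. Section 3 gives the construction, Section 4 two examples, and Section 5 concludes. The proofs are in the Appendix.

### 1.1 Notation

The space $\mathcal H^2$ consists of the progressively measurable processes with $\|u\|_{\mathcal H^2}^2:=\mathbb E\int_0^T|u_t|^2dt<\infty$. The norm $\|h\|_{C^r}$ is the largest supremum norm of a partial derivative, of order at most $r$, of a component of $h$. A policy is called Lipschitz if it is Lipschitz in the state, uniformly in time. We write $\iota=\sqrt{-1}$, $\mathbf 1=(1,1)$, and $\mathbf e_i$ for the $i$th unit vector.

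## 2 Problem Formulation and PPGM

Let $W$ be a scalar Brownian motion with its augmented filtration. Consider
$$dX_t=(A_tX_t+B_tu_t)\,dt+(C_tX_t+D_tu_t)\,dW_t,\qquad X_0=x_0\in\mathbb R^n, \tag{1}$$
with continuous deterministic coefficients. The objective, minimised over $\mathbb R^m$-valued $u\in\mathcal H^2$, is
$$J(u)=\mathbb E\Big[\int_0^Tf_t(X_t,u_t)\,dt+g(X_T)\Big],\qquad f_t(x,u)=f^1_t(x,u)+f^2_t(u).$$
The gradients of $f^1_t$, $f^2_t$ and $g$ are Lipschitz, uniformly in $t$. There is no constraint, so the proximal map is the identity. The next assumption implies Assumption 1 of Davey and Zheng (2025) when $\mu$ is large.

**Assumption 1.** *One of the following holds.*

1. *Standard case: $f^2_t$ is $\mu$-strongly convex for all $t$.*
2. *Singular case: $g$ is $\mu$-strongly convex. Moreover, with $\mathcal A=A+A^\top+C^\top C$ and $\mathcal B=B+C^\top D$, the matrices $\mathcal A_t$ and $D_t^\top D_t-\mathcal B_t^\top\mathcal A_t^{-1}\mathcal B_t$ are uniformly positive definite.*

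The adjoint BSDE is
$$dY_t=-\big(A_t^\top Y_t+C_t^\top Z_t+\partial_xf_t(X_t,u_t)\big)dt+Z_t\,dW_t,\qquad Y_T=\nabla g(X_T). \tag{2}$$
The control derivative of the Hamiltonian is $\partial_uH_t(x,u,y,z)=B_t^\top y+D_t^\top z+\partial_uf_t(x,u)$, and $\nabla J(u)=\partial_uH(X,u,Y,Z)$.

**Definition 2.1** (PPGM). *Given a policy $\phi^k$, let $(X^{t,x},Y^{t,x},Z^{t,x})$ solve (1) and (2) on $[t,T]$, with $X^{t,x}_t=x$ and $u_s=\phi^k_s(X^{t,x}_s)$. For a step size $\tau>0$, set*
$$\phi^{k+1}_t(x)=\phi^k_t(x)-\tau\,\partial_uH_t\big(x,\phi^k_t(x),Y^{t,x}_t,Z^{t,x}_t\big). \tag{3}$$
*Write $X^k$ for the state under $\phi^k$ started at $(0,x_0)$, and $u^k_t=\phi^k_t(X^k_t)$.*

We call the scheme *well defined* if, for all $k,t,x$, the closed-loop equation has a unique strong solution with square integrable control, and $Z^{t,x}$ has a continuous version. That version is used in (3).

**Remark 1.** Theorems 2.3 and 2.4 of Davey and Zheng (2025) assert that, for large $\mu$ and small $\tau$,
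$$\|u^k-u^*\|_{\mathcal H^2}\le\hat c^{\,k}\|u^0-u^*\|_{\mathcal H^2}\quad\text{with }\hat c<1. \tag{4}$$
The proof starts from their equation (9), which here reads $u^{k+1}=u^k-\tau\nabla J(u^k)$. However,
$$\big(u^k-\tau\nabla J(u^k)\big)_t=\phi^{k+1}_t(X^k_t),\qquad\text{whereas}\qquad u^{k+1}_t=\phi^{k+1}_t(X^{k+1}_t).$$
Their contraction argument therefore concerns the open-loop recursion, and our results do not affect it. In the standard case that argument takes $\tau$ smaller than the reciprocal of the Lipschitz constant of $\partial_uf^2$.

We now define our problems. Fix $T>0$ and an integer $r\ge1$, and put
$$N=r(2r+1)+1,\qquad t_i=T\Big(1-\frac i{N+2}\Big),\qquad I_i=[t_{i+1},t_i],\quad 0\le i\le N+1.$$
The intervals are numbered backwards in time. Choose smooth nonzero functions $\chi_i$ with values in $[0,1]$, supported in the middle third $I_i'$ of $I_i$. Let $\chi_*=\chi_{N+1}/\int\chi_{N+1}$.

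The state is $x=(p,\xi,c,\ell)\in\mathbb R\times\mathbb R\times\mathbb R^N\times\mathbb R^2$. The control is $u=(v,\sigma_1,\sigma_2,\beta_1,\beta_2,\lambda)$, where $v,\sigma_1,\sigma_2\in\mathbb R$, $\beta_1,\beta_2\in\mathbb R^N$ and $\lambda=(\lambda_1,\lambda_2)\in\mathbb R^2$. Problem $\mathcal P_\mu$ has $x_0=0$, $g=0$, dynamics
$$dp=v\,dW,\qquad d\xi=(\sigma_1+\sigma_2)\,dW,\qquad dc=(\beta_1+\beta_2)\,dt,\qquad d\ell=\chi_*(t)\lambda\,dt, \tag{5}$$
and running cost
$$f=\frac\mu2\Big(v+\frac p\mu\Big)^2+\frac\mu2\big(\sigma_1^2+|\beta_1|^2+\lambda_1^2\big)+\mu\big(\sigma_2^2+|\beta_2|^2+\lambda_2^2\big). \tag{6}$$
This cost is nonnegative and jointly convex. The optimal policy is $\phi^*(x)=(-p/\mu,0,\dots,0)$, and the unique optimal control is $u^*=0$.

The standard case of Assumption 1 holds with $f^1=pv+p^2/(2\mu)$, whose Hessian is bounded uniformly in $\mu\ge1$. The step size range of Remark 1 is $0<\tau<1/(2\mu)$. We write
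$$\theta=\tau\mu\in(0,\tfrac12),\qquad q_1=1-\theta,\qquad q_2=1-2\theta,\qquad k_0=\max\Big\{N+3,\ \mu,\ \frac1\theta,\ \frac1{1/2-\theta}\Big\}.$$

The first theorem excludes any local bound on the error after a fixed number $k\ge N$ of steps.

**Theorem 2.2.** *Let $\mu\ge1$, $0<\tau<1/(2\mu)$ and $k\ge N$. For all $\varepsilon,M>0$ there is a smooth $h(t,x)$ with $\|h\|_{C^r}\le\varepsilon$ such that the PPGM for $\mathcal P_\mu$ started at $\phi^*+h$ is well defined, has Lipschitz iterates, and satisfies $\|u^k-u^*\|_{\mathcal H^2}\ge M$.*

Our main result gives divergence, with a perturbation that depends on neither $\mu$ nor $\tau$.

**Theorem 2.3.** *Let $\varepsilon>0$ and let $(M_k)$ be any real sequence. There is $h(t,x)$ with $\|h\|_{C^r}\le\varepsilon$ and the following property. For every $\mu\ge1$ and every $0<\tau<1/(2\mu)$, the PPGM for $\mathcal P_\mu$ started at $\phi^*+h$ is well defined, and*
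$$\|u^k-u^*\|_{\mathcal H^2}\ge M_k\qquad\text{for all }k\ge k_0. \tag{7}$$

To treat the zero initial policy, add a scalar control $\nu$ that does not enter (5). Problem $\mathcal Q_\mu(\Delta)$ is obtained from $\mathcal P_\mu$ by replacing $\lambda$ with $\lambda-\mathbf 1$ in (6) and adding
$$\frac\mu2\nu^2-\chi_0(t)\,v\nu+\Delta(t,x,u)$$
to the running cost. The last two terms are counted in $f^1$.

**Theorem 2.4.** *Let $r\ge2$. There is $\mu_0=\mu_0(r,T)$ such that, for every $\varepsilon\in(0,1]$ and every real sequence $(M_k)$, some $\Delta$ with $\|\Delta\|_{C^r}\le\varepsilon$ has the following property. For every $\mu\ge\mu_0$ and every $0<\tau<1/(2\mu)$:*

1. *$\mathcal Q_\mu(\Delta)$ satisfies the standard case of Assumption 1, and $J$ is strongly convex, with a unique minimiser $u^*$;*
2. *the PPGM started at $\phi^0=0$ is well defined, every iterate is Lipschitz, and (7) holds.*

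**Corollary 2.5.** *There are coefficients $A,B,C,D$, independent of $\mu$, for which the problem with $x_0=0$, $f=0$ and $g(x)=\frac\mu2|x|^2$ satisfies the singular case of Assumption 1 and has a linear optimal policy $\phi^*$. The conclusion of Theorem 2.3 holds for this problem for all $\mu>0$ and $0<\tau<1/(2\mu)$.*

**Remark 2.** Thus (4) fails for the scheme (3) in both cases of Assumption 1. It fails even if the thresholds for $\mu$ and $\tau$ may depend on the perturbation. For large $\mu$ the objectives are strongly convex, so taking $M_k\to\infty$ also gives $J(u^k)\to\infty$.

## 3 Construction

### 3.1 The Update Formula

Call a Borel policy *triangular* if its components have the form
$$v=\alpha_tp+\psi(t,\xi,c,\ell),\qquad\sigma_b=\sigma_b(t,c,\ell),\qquad\beta_b=\beta_b(t,\ell),\qquad\lambda\text{ constant},\qquad b=1,2.$$
We require $\alpha$ to be continuous and $\psi,\sigma_b,\beta_b$ to vanish for $t\in I_{N+1}$. For each fixed $\ell$, the functions $\psi,\sigma_b,\beta_b$ and all their derivatives in $(\xi,c)$ must be bounded and continuous in $(t,\xi,c)$.

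Put $\sigma=\sigma_1+\sigma_2$, $\beta=\beta_1+\beta_2$ and
$$a_t=\int_t^T\Big(\alpha_s+\frac1\mu\Big)ds,\qquad w(t,\xi,c,\ell)=\int_t^T\mathbb E\,\psi\big(s,\xi(s),c(s),\ell\big)\,ds.$$
Here $(\xi(s),c(s))$ solves (5) from $(t,\xi,c)$ with $\ell$ held fixed. Lemma A.1 shows that one step of the PPGM for $\mathcal P_\mu$ is
$$(\sigma_b,\beta_b,\lambda_b)^+=q_b(\sigma_b,\beta_b,\lambda_b),\qquad\alpha^+=\rho\alpha-\tau,\qquad\psi^+=\rho\psi-\tau\sigma\,\partial_\xi w, \tag{8}$$
where $\rho_t=q_1-\tau a_t$. The controls driving $(\xi,c,\ell)$ simply decay. The function $\psi$ obeys a linear recursion whose coefficients change with the iteration.

### 3.2 An Amplifying Perturbation

Fix a smooth $\zeta:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\zeta(0)=1$. Fix smooth functions $\tilde\chi_i$, supported in the interior of $I_i$ and equal to one on $I_i'$. For an integer $L\ge N$ and $\delta,d\in(0,1]$, put
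$$\kappa=d^{-r-1/2},\qquad m_i=i\quad(1\le i<N),\qquad m_N=L.$$
Define $h[L,\theta,\delta,d]$ to have zero $\lambda$-component and other components
$$\begin{aligned}
v&=\delta\kappa^{-r}\chi_0(t)\operatorname{Re}\big(\iota^Ne^{\iota\kappa\xi}\big),\\
\sigma_b&=(-1)^b\delta d^r\sum_{i=1}^Nq_b^{-m_i}\chi_i(t)\zeta(c_i/d),\\
\beta_b&=(-1)^b\delta\sum_{i=1}^Nq_b^{-m_i}\tilde\chi_i(t)\,\mathbf e_i.
\end{aligned}$$
For $\theta$ in a compact subset of $(0,\frac12)$,
$$\text{all derivatives of }h[L,\theta,\delta,d]\text{ in }(\theta,t,x)\text{ of order at most }r\text{ are bounded by }K\delta, \tag{9}$$
where $K$ is independent of $\delta$ and $d$.

After $j$ steps of (8), the total speed and volatility satisfy
$$\beta^j=\delta\sum_{i=1}^N\pi_i^j\tilde\chi_i(t)\,\mathbf e_i,\qquad\kappa\sigma^j=\delta d^{-1/2}\sum_{i=1}^N\pi_i^j\chi_i(t)\zeta(c_i/d),\qquad\pi_i^j=q_2^{\,j-m_i}-q_1^{\,j-m_i}. \tag{10}$$
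The number $\pi_i^j$ is positive for $j<m_i$, zero for $j=m_i$, and negative afterwards.

Think of $c_i$ as a clock. While it runs, it crosses the window $|c_i|\le d$ in a time of order $d$. The phase $\kappa\xi$ gains only a bounded variance during the crossing, so the oscillation of $w$ survives. Inside the window, the update adds to $\psi$ a term of order $d^{-1/2}$ times the amplitude of $w$. This is harmless in $\mathcal H^2$ along the current trajectories, which leave the window quickly.

At iteration $m_i$, both the clock and the noise in $\xi$ stop on $I_i$. A state in the window now stays there throughout $I_i$, and the amplitude of $w$ grows by a factor of order $d^{-1/2}$. The next interval repeats this with a new clock. After $N$ rounds, the amplitude $\kappa^{-r}=d^{(N-1)/2}$ has become $d^{-1/2}$.

### 3.3 Labels

The coordinate $\ell$ keeps infinitely many such perturbations apart. Let
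$$\Lambda(\theta,y)=\big((1-\theta)^y,(1-2\theta)^y\big),\qquad 0<\theta<\tfrac12,\quad y>0.$$
By Lemma A.3, $\Lambda$ is a diffeomorphism onto an open subset of $(0,1)^2$. Let $\Theta$ be the first component of its inverse. The open sets
$$O_j=\Lambda\big((0,\tfrac12)\times(j-\tfrac12,j+\tfrac12)\big),\qquad j=1,2,\dots,$$
are disjoint. For $k\ge N+3$ and $j\ge1$, choose $\eta_{k,j}\in C_c^\infty(O_j)$ equal to one on $\Lambda([\frac1k,\frac12-\frac1k]\times\{j\})$.

The two components of $\lambda$ decay at rates $q_1$ and $q_2$. The value of $\ell$ reached at iteration $k$ therefore determines both $k$ and $\theta$. At that value we place a perturbation designed for this iteration and this step size.

## 4 Examples

**Example 4.1** (Lipschitz perturbations). For $r=1$ we have $N=4$, $n=8$ and $m=13$. Take $L=4$. The initial perturbation of $v$ has amplitude of order $d^{3/2}$ and frequency $d^{-3/2}$. In the next four iterations, the amplitude of $\psi$ is of order $d$, $d^{1/2}$, $1$ and $d^{-1/2}$. The $C^1$ norm of the initial perturbation stays below $K\delta$ as $d\to0$.

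**Example 4.2** (A linear policy with large gain). If the initial policy may be far from optimal, the difference between the two iterations is elementary. Take $n=m=1$, $dX=u\,dW$, $x_0\ne0$, $f=\frac\mu2u^2-xu$ and $g=0$. For $\phi_t(x)=\alpha_tx$, put $F_t=\int_t^T\alpha_sds$. Then $Y=-FX$, and (3) gives $\alpha^+=(1-\tau\mu+\tau F)\alpha+\tau$. Integrating over $[0,T]$,
$$F_0^+=(1-\tau\mu)F_0+\frac\tau2F_0^2+\tau T.$$
If initially $F_0\ge2\mu$, then $F_0$ increases by at least $\tau T$ at each step, for every $\tau>0$. Since
$$\|u\|_{\mathcal H^2}^2=x_0^2\big(e^{\int_0^T\alpha_t^2dt}-1\big)\ge x_0^2\big(e^{F_0^2/T}-1\big),$$
the controls diverge. This example could be excluded by taking $\mu$ large relative to the initial policy. Theorems 2.3 and 2.4 cannot be excluded in this way.

## 5 Conclusion

With degenerate controlled diffusion, strong convexity does not ensure convergence of the feedback PPGM. The failure occurs for convex LQ problems, on any horizon, for all small constant steps, and arbitrarily near the optimal policy in $C^r$ once the dimension is large enough. A convergence theorem for the feedback method therefore needs hypotheses beyond those used for the open-loop iteration. Our results do not cover uniformly elliptic noise, adaptive step sizes, or perturbations that are small in every $C^r$ norm in a fixed dimension.

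## Appendix A. Proofs

We first verify the update formula, then prove the amplification estimate, and finally deduce the theorems. The constant $K$ may change from line to line.

**Lemma A.1.** *Let $\phi$ be a triangular policy for $\mathcal P_\mu$.*

*(a) The step (3) is well defined, is given by (8), and yields a triangular policy.*

*(b) Suppose that $|\alpha|\le2$, and that $\sigma$ and $\beta$ vanish on $I_N$ when $\ell=\lambda$. Then the $v$-component of the control started at $x_0=0$ satisfies*
$$\|v\|_{\mathcal H^2}\ge(1+2\sqrt T)^{-1}\,\|\psi(\cdot,0,0,\lambda)\|_{L^2(I_N)}.$$

*Proof.* (a) From any starting point, $\ell(s)$ is deterministic and equals a constant $\ell'$ after $I_{N+1}$. Since $\psi,\sigma_b,\beta_b$ vanish on $I_{N+1}$, we may evaluate them at $\ell'$ throughout. Then $c(s)$ is deterministic and $\xi(s)$ is Gaussian. The process $p$ solves a linear equation with bounded forcing, so it is a square integrable martingale. This gives a unique strong solution with square integrable control.

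We have $A=C=0$ and $g=0$. The only nonzero component of $\partial_xf$ is $\partial_pf=v+p/\mu$. Thus only the $p$-components of $Y$ and $Z$ can be nonzero, and
$$Y^p_s=\mathbb E\Big[\int_s^T\big(v+p/\mu\big)\,ds'\,\Big|\,\mathcal F_s\Big]=a_s\,p(s)+w\big(s,\xi(s),c(s),\ell'\big).$$
Differentiating the Gaussian expectation shows that $w$ is $C^1$ in time and has bounded continuous derivatives of every order in $(\xi,c)$. Itô's formula gives the continuous version $Z^p=av+\sigma\partial_\xi w$. Hence
$$\partial_vH=\mu v+p+av+\sigma\partial_\xi w.$$
At the starting time, either $\ell'=\ell$ or $\sigma=0$, so we may write $\ell$ for $\ell'$ in this expression. The remaining components of $\partial_uH$ equal those of $\partial_uf$. This proves (8), which preserves the triangular form.

(b) Here $\ell'=\lambda$, and $\xi=0$, $c=0$ throughout $I_N$. Thus $\psi(t,0,0,\lambda)=v_t-\alpha_tp(t)$ on $I_N$. Itô's isometry gives $\|p\|_{\mathcal H^2}\le\sqrt T\|v\|_{\mathcal H^2}$, and the bound follows. ∎

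In the next lemma $\ell$ is fixed and omitted.

**Lemma A.2.** *Let $L\ge N$ and $\gamma\in(0,\frac14)$. There is $K=K(r,T,L,\gamma)\ge1$ with the following property. Suppose that $\theta\in[\gamma,\frac12-\gamma]$, $\tau,\delta\in[\gamma,1]$ and $0<d\le1/K$. Let $\sigma^j,\beta^j$ be given by (10), and let $\rho^j:[0,T]\to[\frac14,1]$ be continuous. Let $\psi^0,\dots,\psi^L$ satisfy the following conditions, where $w^j$ is formed from $(\psi^j,\sigma^j,\beta^j)$.*

*(i) On $I_0$, $\psi^j=y_j(t)\kappa^{-r}\operatorname{Re}(\iota^Ne^{\iota\kappa\xi})$, with $y_j$ real and continuous, $|y_j|\le1/\gamma$ and $\int_{I_0}y_0\ge\gamma$.*

*(ii) Outside $I_0$, $\psi^0=0$ and $\psi^{j+1}=\rho^j\psi^j-\tau\sigma^j\partial_\xi w^j$.*

*Then*
$$\psi^L(t,0,0)\ge K^{-1}d^{-1/2}\chi_N(t)-K\qquad\text{for }t\in I_N.$$
*In particular $\|\psi^L(\cdot,0,0)\|_{L^2(I_N)}\to\infty$ as $d\to0$, uniformly over all such data.*

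*Proof.* All constants below, including those in $O(\cdot)$, depend only on $r,T,L,\gamma$ and the fixed cutoff functions.

**Step 1: one Fourier mode.** By induction on $j$ and the Gaussian characteristic function,
$$\psi^j=\operatorname{Re}\big(\Psi^j(t,c)e^{\iota\kappa\xi}\big),\qquad w^j=\operatorname{Re}\big(V^j(t,c)e^{\iota\kappa\xi}\big).$$
Here, with $c(s)=c+\int_t^s\beta^j$,
$$V^j(t,c)=\int_t^TE^j_{t,s}\,\Psi^j(s,c(s))\,ds,\qquad E^j_{t,s}=\exp\Big(-\frac12\int_t^s\big|\kappa\sigma^j(s',c(s'))\big|^2ds'\Big). \tag{11}$$
On $I_0$ we have $\Psi^j=\iota^N\kappa^{-r}y_j$. Elsewhere $\Psi^0=0$ and
$$\Psi^{j+1}=\rho^j\Psi^j-\iota\tau\kappa\sigma^jV^j. \tag{12}$$

Let $1\le i\le N$. The same induction shows that, on $I_i$, $\Psi^j$ depends on $c$ only through $c_1,\dots,c_i$. It also shows that $V^j(t_i,\cdot)$ depends only on $c_1,\dots,c_{i-1}$. Put
$$\omega_i^j=V^j(t_i,0),\qquad\|\omega_i\|=\max_{0\le j\le L}|\omega_i^j|.$$
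Only the clock $c_i$ moves during $I_i$. Therefore, for $t\in I_i$ and $c_1=\dots=c_{i-1}=0$,
$$V^j(t,c)=E^j_{t,t_i}\,\omega_i^j+\int_t^{t_i}E^j_{t,s}\,\Psi^j(s,c(s))\,ds. \tag{13}$$

**Step 2: one interval.** Work on $I_i$, with $c_1=\dots=c_{i-1}=0$. We claim that $\Psi^j$ vanishes outside the window $\{t\in I_i',\ |c_i|\le d\}$, and that
$$|\Psi^j|\le Kd^{-1/2}\|\omega_i\|,\qquad 0\le j\le L. \tag{14}$$
The support statement follows from (10) and (12). The bound is trivial for $j=0$. Suppose that it holds for $j$.

If $j=m_i$, then $\sigma^j=0$ on $I_i$, so the bound holds for $j+1$.

If $j\ne m_i$, then $c_i$ has constant speed $\delta|\pi_i^j|\ge1/K$ during $I_i'$. Every path therefore spends time at most $Kd$ in the window. Since $|\kappa\sigma^j|^2\le K/d$ there, (13) gives
$$\frac1K\le E^j_{t,t_i}\le1,\qquad\big|V^j-E^j_{t,t_i}\omega_i^j\big|\le Kd^{1/2}\|\omega_i\|. \tag{15}$$
In particular $|V^j|\le K\|\omega_i\|$, and (12) gives (14) for $j+1$. There are at most $L$ steps, so the claim follows.

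Now sum (12) up to $m_i$ at $c=0$, and use (15). This yields
$$\Psi^{m_i}(t,0)=-\iota\,d^{-1/2}\chi_i(t)\sum_{j<m_i}\Gamma_j(t)\,\omega_i^j+O(\|\omega_i\|), \tag{16}$$
where
$$\Gamma_j(t)=\tau\delta\,\pi_i^j\,E^j_{t,t_i}\prod_{j<j'<m_i}\rho^{j'}_t\in[1/K,K].$$
Evaluating (13) and (15) at $(t_{i+1},0)$ also gives
$$\omega_{i+1}^{m_i}=\omega_i^{m_i}+\int_{I_i}\Psi^{m_i}(t,0)\,dt,\qquad|\omega_{i+1}^j|\le K\|\omega_i\|\quad(j\ne m_i). \tag{17}$$
The identity uses that $\sigma^{m_i}$ and $\beta^{m_i}$ vanish on $I_i$.

**Step 3: successive intervals.** Let $S_i=d^{(N-i)/2}$. Then $S_1=\kappa^{-r}$ and $S_{i+1}=d^{-1/2}S_i$. We claim that, for small $d$ and $1\le i\le N$,
$$\|\omega_i\|\le KS_i,\qquad\operatorname{Re}\big(\iota^{\,i-1-N}\omega_i^{i-1}\big)\ge\frac{S_i}K,\qquad|\omega_i^j|\le Kd^{1/2}S_i\quad(j<m_i,\ j\ne i-1). \tag{18}$$
For $i=1$ we have $\omega_1^j=\iota^NS_1\int_{I_0}y_j$. The first two bounds follow from (i), and the third is vacuous because $m_1=1$.

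Suppose that (18) holds for $i$. In (16), the terms with $j\ne i-1$ contribute $O(S_i)$. The term $j=i-1$ is present, since $i-1<m_i$. Using $-\iota=\iota^{-1}$, we obtain
$$\operatorname{Re}\big(\iota^{\,i-N}\Psi^{m_i}(t,0)\big)\ge K^{-1}S_{i+1}\chi_i(t)-KS_i,\qquad t\in I_i. \tag{19}$$
If $i<N$, then $m_i=i$. By (14) and (17), the first and third bounds of (18) hold for $i+1$. Integrating (19) and using (17) gives
$$\operatorname{Re}\big(\iota^{\,i-N}\omega_{i+1}^i\big)\ge S_{i+1}\big(K^{-1}-Kd^{1/2}\big),$$
which is the second bound once $d$ is small. This proves (18).

Finally, take $i=N$ in (19). Since $m_N=L$, $S_N=1$ and $S_{N+1}=d^{-1/2}$, this is the assertion. ∎

**Lemma A.3.** *The map $\Lambda$ is a diffeomorphism onto an open subset of $(0,1)^2$.*

*Proof.* Let $\varphi(\theta)=-\log(1-\theta)$ and $R(\theta)=\varphi(2\theta)/\varphi(\theta)$. In the coordinates $(\log\ell_2/\log\ell_1,\,-\log\ell_1)$ on $(0,1)^2$, the map is $(\theta,y)\mapsto(R(\theta),y\varphi(\theta))$. It suffices to show that $R'>0$.

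With $G(\theta)=\theta\varphi'(\theta)/\varphi(\theta)$, we have $\theta R'(\theta)/R(\theta)=G(2\theta)-G(\theta)$. This is positive because
$$\frac1{G(\theta)}=1-\sum_{j\ge1}\frac{\theta^j}{j(j+1)}$$
is positive and strictly decreasing on $(0,1)$. ∎

*Proof of Theorem 2.2.* Take $h=h[k,\theta,\delta,d]$. By (9), we can fix $\delta$ so that $\|h\|_{C^r}\le\varepsilon$ for all $d\in(0,1]$. The policy $\phi^*+h$ is triangular and independent of $\ell$. By Lemma A.1(a), the same holds for every iterate, so the scheme is well defined with Lipschitz iterates.

In (8), $\alpha=-1/\mu$ gives $a=0$, $\rho=q_1$ and $\alpha^+=\alpha$. Lemma A.2 therefore applies with $L=k$, $y_j=\delta q_1^j\chi_0$, and some $\gamma$ independent of $d$. At iteration $k=m_N$, both $\sigma$ and $\beta$ vanish on $I_N$. Lemma A.1(b) now shows that $\|u^k\|_{\mathcal H^2}\to\infty$ as $d\to0$. Since $u^*=0$, the theorem follows. ∎

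*Proof of Theorem 2.3.* Let $h_*$ be the constant perturbation with $\lambda=\frac\varepsilon2\mathbf 1$ and all other components zero. With $\hat\ell=2\ell/\varepsilon$, define
$$h=h_*+\sum_{k\ge N+3}\eta_{k,k}(\hat\ell)\;h\big[k,\Theta(\hat\ell),\delta_k,d_k\big],$$
where each summand is extended by zero for $\hat\ell\notin O_k$. On the support of $\eta_{k,k}$, the function $\Theta$ is smooth and takes values in a compact subset of $(0,\frac12)$. By (9) and the chain rule, we can fix $\delta_k$ so that the $k$th summand has $C^r$ norm at most $2^{-k}\varepsilon$, whatever $d_k\in(0,1]$ is. Hence $\|h\|_{C^r}\le\varepsilon$.

For each $\ell$, at most one summand is nonzero. Thus $\phi^*+h$ is triangular, and Lemma A.1(a) shows that the scheme is well defined. As before, $\alpha=-1/\mu$ and $\rho=q_1$ at every step.

The condition $k\ge k_0$ means that $k\ge N+3$ and
$$\tfrac1k\le\theta\le\tfrac12-\tfrac1k,\qquad1\le\mu\le k. \tag{20}$$
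In particular $k^{-2}\le\tau\le1$. At iteration $k$, the state started at zero reaches the label $\ell=\lambda^k$, for which $\hat\ell=\Lambda(\theta,k)$. There $\eta_{k,k}(\hat\ell)=1$ and $\Theta(\hat\ell)=\theta$.

The recursion (8) acts separately on each value of $\ell$. At this label, the functions $\psi^j,\sigma^j,\beta^j$ are therefore those generated by $h[k,\theta,\delta_k,d_k]$. Lemma A.2 applies with $L=k$ and a number $\gamma$ that is independent of $d_k$ and serves all $(\theta,\mu)$ in (20). By Lemma A.1(b), we can choose $d_k$ so small that $\|u^k\|_{\mathcal H^2}\ge M_k$ for all these parameters. This choice does not involve any other summand. ∎

*Proof of Theorem 2.4.*

**The cost.** Write $u^\circ=(\sigma_1,\sigma_2,\beta_1,\beta_2)$, $\hat\ell=\mathbf 1-\ell$ and $\hat\lambda=\mathbf 1-\lambda$. Let $h_k^v$ and $h_k^\circ$ be the $v$-component and the $u^\circ$-components of $h[N,\Theta(\hat\ell),\delta_k,d_k]$. With the sine taken componentwise, set
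$$\Delta=-\sum_{k\ge N+3}\eta_{k,k}(\hat\ell)\Big[\eta_{k,1}(\hat\lambda)\,h_k^v\sin\nu+\eta_{k,k-N-1}(\hat\lambda)\,h_k^\circ\cdot\sin u^\circ\Big]. \tag{21}$$
By (9), we can fix $\delta_k$ so that the $k$th summand has $C^r$ norm at most $2^{-k}\varepsilon$ for all $d_k\in(0,1]$. Then $\|\Delta\|_{C^r}\le\varepsilon$, and the series may be differentiated termwise up to order $r$.

Since $r\ge2$, the Hessian of $f^1$ is bounded in terms of $r$, uniformly in $\mu\ge1$. The map $u\mapsto X$ is linear and bounded on $\mathcal H^2$. Hence $J$ is $(\mu-K)$-strongly convex for $\mu>K$, with $K=K(r,T)$. Choose $\mu_0>K$ such that also
$$6T/\mu^2+2/\mu\le1\qquad\text{for all }\mu\ge\mu_0. \tag{22}$$
Every summand of (21) vanishes near $\hat\lambda=0$. Thus $\nabla J$ vanishes at the control with $\lambda=\mathbf 1$ and all other components zero. This control is $u^*$, which proves the first assertion and gives $\|u^k-u^*\|_{\mathcal H^2}\ge\|v^k\|_{\mathcal H^2}$.

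**The iterates.** We prove the following by induction on $j$.

- $\hat\lambda^j=(q_1^j,q_2^j)$.
- $\nu^j=\bar\alpha^j_tp+\bar\psi^j(t,\xi,\ell)$, where $\bar\alpha^j,\bar\psi^j$ have the regularity required of $\alpha,\psi$ in Section 3.1. The other components form a triangular policy.
- The $u^\circ$-components of $\phi^j$ vanish whenever $\hat\ell\in O_k$ with $k>j+N$.

These statements hold for $j=0$. Assume them for $j$, and evaluate the first derivatives of $\Delta$ in $(x,u)$ at $u=\phi^j_t(x)$.

For $j=0$, the point $\hat\lambda^0=\mathbf 1$ lies outside the support of every cutoff, so all these derivatives vanish. In particular $\nu^1=0$.

For $j=1$, we have $\hat\lambda^1\in O_1$, so only the terms containing $\sin\nu$ can contribute. Since $\nu^1=0$, only $\partial_\nu\Delta$ can be nonzero.

For $j\ge2$, we have $\hat\lambda^j\in O_j$, so only the term containing $\sin u^\circ$ with $k=j+N+1$ can contribute. On its support $u^\circ=0$, by the third statement. Hence only $\partial_{u^\circ}\Delta$ can be nonzero.

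In every case $\partial_x\Delta=0$ on the graph of $\phi^j$. The adjoint solution is therefore the one computed in Lemma A.1. Also $\partial_\lambda\Delta=0$, so $\hat\lambda_b$ is multiplied by $q_b$. The components $u^\circ$ decay as in (8), except that the step from $j=k-N-1$ to $j+1$ adds
$$\tau\,\eta_{k,k}(\hat\ell)\,\eta_{k,j}(\hat\lambda^j)\,h_k^\circ. \tag{23}$$
With $\rho=q_1-\tau a$, the remaining updates are
$$\begin{aligned}
\alpha^+&=\rho\alpha-\tau+\tau\chi_0\bar\alpha,&\bar\alpha^+&=q_1\bar\alpha+\tau\chi_0\alpha,\\
\psi^+&=\rho\psi-\tau\sigma\partial_\xi w+\tau\chi_0\bar\psi,\qquad&\bar\psi^+&=q_1\bar\psi+\tau\chi_0\psi-\tau\partial_\nu\Delta.
\end{aligned} \tag{24}$$
This completes the induction and shows that the scheme is well defined.

**Bounds and regularity.** Suppose that $|\alpha|,|\bar\alpha|\le2/\mu$. Then $|a|\le3T/\mu$, and (22) gives
$$|\alpha^+|\le\frac{2q_1}\mu+\tau\Big(\frac{6T}{\mu^2}+1+\frac2\mu\Big)\le\frac2\mu,\qquad|\bar\alpha^+|\le\frac{2q_1}\mu+\frac{2\tau}\mu\le\frac2\mu.$$
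These bounds therefore hold at every step. They imply $\tau|a|\le\theta/2$, so $\rho\in[\frac14,1]$.

By (24), $\psi^2=0$ and
$$\bar\psi^2=\tau\sum_k\eta_{k,k}(\hat\ell)\,\eta_{k,1}(\hat\lambda^1)\,h_k^v.$$
On $I_0$ we have $\sigma=0$. From iteration two onwards, the recursion for $(\psi,\bar\psi)$ there is linear with nonnegative coefficients. Consequently, for $j\ge3$,
$$\psi^j=z_j(t)\bar\psi^2\quad\text{on }I_0,\qquad4^{3-j}\tau\chi_0\le z_j\le2^j. \tag{25}$$
Likewise, $\bar\psi^j$ is a bounded function of time multiplied by $\bar\psi^2$.

The function $\bar\psi^2$ is Lipschitz, being a restriction of $-\tau\partial_\nu\Delta$. At any given iteration, only finitely many terms (23) have been added. Outside $I_0$, formulas (11) and (12) then express $\psi^j$ as a finite sum of functions with compact support in $\ell$ and bounded derivatives of every order in $(\xi,c,\ell)$. Hence every iterate is Lipschitz.

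**Divergence.** Let $k\ge k_0$, so that (20) holds. Consider the label $\ell=\lambda^k$, for which $\hat\ell=\Lambda(\theta,k)$. Then $\Theta(\hat\ell)=\theta$, and
$$\eta_{k,k}(\hat\ell)=\eta_{k,1}(\hat\lambda^1)=\eta_{k,k-N-1}(\hat\lambda^{k-N-1})=1.$$
At this label, $u^\circ=0$ before iteration $k-N$. Thus $\psi^{k-N}=0$ outside $I_0$. At iteration $k-N$, the components $u^\circ$ are those of $h[N,\theta,\tau\delta_k,d_k]$.

Since $k-N\ge3$, formulas (24) and (25) show that $\psi^{k-N},\dots,\psi^k$ satisfy the hypotheses of Lemma A.2 with
$$L=N,\qquad\delta=\tau\delta_k,\qquad y_j=\tau\delta_k\,\chi_0\,z_{k-N+j}.$$
The number $\gamma$ can be chosen independently of $d_k$, and uniformly over the parameters in (20) with $\mu\ge\mu_0$. By Lemma A.1(b), a sufficiently small $d_k$ gives $\|v^k\|_{\mathcal H^2}\ge M_k$ for all these parameters. This proves (7). ∎

*Proof of Corollary 2.5.* Start from $\mathcal P_1$, with coefficients $B_t,D$ and running cost $f$. For $\Pi_t=\varepsilon_0e^{-Rt}$, define
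$$\hat f_t(x,u)=f(x,u)-\tfrac12\dot\Pi_t|x|^2-\Pi_t\big(x^\top B_tu+\tfrac12|Du|^2\big).$$
We have $f\ge\frac12|u-\phi^*(x)|^2$ and $|\phi^*(x)|\le|x|$, so $|u|^2\le4f+2|x|^2$. The last bracket is therefore at most $K(f+|x|^2)$. For $R>2K$ and $0<\varepsilon_0<1/K$, the quadratic form $\hat f_t$ is positive definite. Taking its square root, write
$$\hat f_t=\tfrac12|\hat C_tx+\hat D_tu|^2,$$
where $\hat C,\hat D$ are continuous and $\hat D_t$ is injective.

Add a state $X'$ with $dX'=(\hat CX+\hat Du)\,dW$. Use no running cost and the terminal cost $\frac12\Pi_T|x|^2+\frac12|x'|^2$. By Itô's formula, the new objective differs from the old one by a constant depending only on the starting point. Hence $\phi^*$ remains optimal.

If $(Y,Z)$ solves the old adjoint equation, then the new one is solved by
$$Y^{\rm new}=(Y+\Pi X,\ X'),\qquad Z^{\rm new}=(Z+\Pi Du,\ \hat CX+\hat Du).$$
This follows by differentiation, using $\hat C^\top(\hat Cx+\hat Du)=\partial_x\hat f$. The new derivative of the Hamiltonian is
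$$B^\top(Y+\Pi X)+D^\top(Z+\Pi Du)+\partial_u\hat f=B^\top Y+D^\top Z+\partial_uf.$$
Thus, from an initial policy independent of $x'$, the two problems have the same PPGM iterates.

Next use $e^{R'(t-T)}(\sqrt{\Pi_T}\,X,X')$ as the state. An invertible deterministic linear change of state transforms $Y$ and $Z$ by its inverse transpose, so it leaves $\partial_uH$ unchanged. The terminal cost becomes half the squared norm. The new coefficients are
$$A=R'I,\qquad C=C^0_t,\qquad B=e^{R'(t-T)}B^0_t,\qquad D=e^{R'(t-T)}D^0_t.$$
Here $B^0,C^0,D^0$ are continuous and independent of $R'$, and $D^0_t$ is injective. Hence $\mathcal A\succeq2R'I$ and
$$D^\top D-\mathcal B^\top\mathcal A^{-1}\mathcal B\succeq e^{2R'(t-T)}\big(K^{-1}-K/R'\big)I.$$
The singular case of Assumption 1 holds once $R'$ is large.

Finally, multiplying the terminal cost by $\mu$ multiplies $\partial_uH$ by $\mu$. The PPGM with step $\tau$ then generates the same controls as the PPGM for $\mathcal P_1$ with step $\tau\mu\in(0,\frac12)$. The change of state increases $\|h\|_{C^r}$ by at most a fixed factor, so Theorem 2.3 completes the proof. ∎
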